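# The Individual Risk of Bayes Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what cumulative guarantees imply about the Kullback–Leibler risk of a Bayes predictive density at a single sample size $n$. If the Bayes mixture has regret at most $L$, the largest possible risk is $(1/e+o(1))L^2/n$ as $L\to\infty$ and $L/n\to0$. In particular, Bayesian model averaging over $M$ densities has worst-case risk $(1/e+o(1))(\log M)^2/n$, and misses the optimal rate $(\log M)/n$. No choice of temperature changes this order. Without a regret bound, the risk need not be small at all. Every nonnegative sequence whose Cesàro means vanish is, up to an arbitrarily small error in $\ell^1$, the risk sequence of a prior that charges all Kullback–Leibler neighborhoods of the true density. This answers in the negative a question posed by Barron in 1987. A bound on the cumulative risk that is uniform over the model is also shown to be insufficient.

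## I. Introduction

Bayesian prediction under logarithmic loss comes with simple cumulative guarantees. With a uniform prior on $M$ densities, one of which generates the data, the Kullback–Leibler (KL) risks at all sample sizes sum to at most $\log M$. If a prior charges every KL neighborhood of the true density, the risks converge to zero in Cesàro mean [1], [2]. A learner holding $n$ data points, however, incurs only the $n$-th term, known as the *individual risk*. Barron [1] asked whether the condition on KL neighborhoods forces this term to vanish. Grünwald and Kotłowski [3] later posed the broader problem of deriving individual-risk bounds from cumulative ones.

The usual response has been to change the estimator. The progressive mixture averages the predictive densities over all sample sizes, and attains the optimal rate $(\log M)/n$ for $M$ densities [1], [4], [5]. Mourtada and Gaïffas [6] address the problem in [3] for several parametric models with a non-Bayesian estimator. Exponential weights without averaging are known to attain the optimal rate at a suitable temperature when log-likelihood ratios are bounded [4], or when the loss is bounded, Lipschitz and strongly convex [7]. On the negative side, Bayesian model averaging has suboptimal deviations already for $M=2$ [8, Appendix B], and the posterior can be inconsistent under the condition on KL neighborhoods [9]. Neither result determines the expected risk of the predictive density. To the best of the author's knowledge, both Barron's question and the worst-case expected risk of Bayesian model averaging have remained open.

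In this work, the conversion from cumulative to individual risk is settled for general well-specified models, under each of three standard hypotheses.

- A regret bound $L$ yields individual risk of order $\min\{L,L^2/n\}$. This is tight, and the leading constant is $1/e$ (Theorem 1).
- Positive prior mass on KL neighborhoods yields Cesàro convergence and essentially nothing more (Theorem 2).
- A constant bound on the cumulative risk up to time $2n$, uniform over the model, is compatible with constant individual risk at time $n$ (Theorem 3).

The order $L^2/n$ of the upper bound follows from known techniques, namely Hellinger bounds for posteriors [10], [11] and a comparison between KL and Hellinger divergences [12]. The new parts are the lower bounds and the sharp constant. The constant is obtained by counting the data points whose removal from the posterior sharply increases the marginal likelihood ratio. This count adapts the satisfiability coding lemma [13] and its use for the average sensitivity of monotone formulas [14]. The matching example is a statistical version of the tribes function [15].

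Section II defines the risks and the regret. Section III collects properties of the posteriors of a dataset and its sub-datasets. Section IV states and proves the main results, and extends the lower bound to reweighted data. Section V discusses what remains open.

## II. Predictive Density Estimation

A *model* is a family $\{p_\theta:\theta\in\mathcal M\}$ of probability densities with respect to a $\sigma$-finite measure on a space $\mathcal X$, jointly measurable in $(\theta,x)$. A *prior* is a probability measure $\pi$ on $\mathcal M$. For a dataset $s=(x_1,\dots,x_m)$, let
$$p_\theta(s)\triangleq\prod_{i=1}^m p_\theta(x_i),\qquad p_\pi(s)\triangleq\int p_\theta(s)\,\mathrm d\pi(\theta).$$
The data points $X,X_1,X_2,\dots$ are independent with common law $P$, whose density is $p_{\theta^\star}$ for some $\theta^\star\in\mathcal M$. The first $n$ points form the dataset $X^n$. Logarithms are natural, and $\log^+\triangleq\max\{\log,0\}$.

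**Definition 1 (Risks).** The Bayes predictive density is $\hat p_n(x)\triangleq p_\pi(X^n,x)/p_\pi(X^n)$. Its individual and cumulative risks are
$$\mathsf R_n(\theta^\star)\triangleq\mathbb E\,\mathrm{KL}(p_{\theta^\star}\|\hat p_n),\qquad \mathsf C_n(\theta^\star)\triangleq\sum_{k=0}^{n-1}\mathsf R_k(\theta^\star).$$

**Definition 2 (Regret).** The prior has regret at most $L$ at horizon $m$ if
$$p_\theta(s)\le e^Lp_\pi(s)\quad\text{for all }\theta\in\mathcal M\text{ and }s\in\mathcal X^m.\tag{1}$$

Integrating out data points shows that (1) also holds for shorter datasets. The uniform prior on $M$ densities has regret at most $\log M$ at every horizon.

**Definition 3 (KL support).** The parameter $\theta^\star$ is in the KL support of $\pi$ if, for every $\epsilon>0$, the set $\mathcal B_\epsilon\triangleq\{\theta:\mathrm{KL}(p_{\theta^\star}\|p_\theta)<\epsilon\}$ has positive prior mass.

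The classical cumulative guarantees are the following.

**Lemma 1 ([1], [2]).** Under (1), $\mathsf C_m(\theta^\star)\le L$. If $\theta^\star$ is in the KL support of $\pi$, then $\mathsf C_n(\theta^\star)/n\to0$.

*Proof.* By the chain rule, $\mathsf C_n(\theta^\star)=\mathbb E\log\big(p_{\theta^\star}(X^n)/p_\pi(X^n)\big)$, which gives the first claim. Restricting the mixture to $\mathcal B_\epsilon$ and applying Jensen's inequality gives $\mathsf C_n(\theta^\star)\le n\epsilon-\log\pi(\mathcal B_\epsilon)$. ∎

The lower bounds use the inequality
$$\mathrm{KL}(P\|P')\ge P(A)\Big(\log\frac{P(A)}{P'(A)}-1\Big),\tag{2}$$
valid for every event $A$. It follows from data processing and $(1-u)\log(1-u)\ge-u$.

## III. Posteriors of Datasets and Sub-datasets

In the upper bounds, all data points are taken in $\{p_{\theta^\star}>0\}$. Let $r_\theta\triangleq p_\theta/p_{\theta^\star}$, so that $\int r_\theta\,\mathrm dP\le1$. Define the marginal likelihood ratio and the posterior of a dataset $s$ by
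$$Z(s)\triangleq\int r_\theta(s)\,\mathrm d\pi(\theta),\qquad \frac{\mathrm d\rho_s}{\mathrm d\pi}(\theta)\triangleq\frac{r_\theta(s)}{Z(s)},$$
the latter whenever $0<Z(s)<\infty$. Neither depends on the order of the points. Since $\mathbb EZ(X^m)\le1$, the variable $Z(X^m)$ is almost surely finite.

If a dataset is split into a retained part $s$ and a removed part $y$, then
$$\frac{Z(s,y)}{Z(s)}=\int r_\theta(y)\,\mathrm d\rho_s(\theta),\qquad \frac{\mathrm d\rho_{(s,y)}}{\mathrm d\rho_s}(\theta)=\frac{Z(s)}{Z(s,y)}\,r_\theta(y).\tag{3}$$
Thus the two posteriors differ by a tilt involving only the removed points. For Gibbs algorithms, this relation underlies exact unlearning and reweighting [16, Theorem 2]. Its one-point version is used in [7].

Let
$$g_s(x)\triangleq\int r_\theta(x)\,\mathrm d\rho_s(\theta),\qquad h(\theta)\triangleq1-\int\sqrt{r_\theta}\,\mathrm dP,\qquad H(s)\triangleq\int h\,\mathrm d\rho_s .$$
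By (3), the individual risk is the expected decrease of $\log Z$ caused by one more point:
$$\mathsf R_n(\theta^\star)=\mathbb E\Delta,\qquad \Delta\triangleq-\log g_{X^n}(X)=\log Z(X^n)-\log Z(X^n,X).\tag{4}$$

Under (1), $r_\theta(s)\le e^LZ(s)$ for all $\theta$, including $\theta^\star$. Consequently,
$$Z(s)\ge e^{-L},\qquad \frac{\mathrm d\rho_s}{\mathrm d\pi}(\theta)\le e^L\min\{1,r_\theta(s)\}.\tag{5}$$

**Lemma 2.** Assume (1) at a horizon $m\ge1$. Then, for every integer $j\ge1$,
$$\mathbb EH(X^m)\le\frac Lm,\qquad \|H(X^m)\|_j\le\frac{L+j}{m},\qquad\|\log^+Z(X^m)\|_j\le j,$$
where $\|\cdot\|_j$ denotes the $L^j$ norm.

*Proof.* By (5), the posterior density is at most $e^L\sqrt{r_\theta(X^m)}$. Jensen's inequality and independence give
$$\mathbb Ee^{mH(X^m)}\le e^L\int e^{mh(\theta)}(1-h(\theta))^m\,\mathrm d\pi(\theta)\le e^L.$$
The first claim follows from Jensen's inequality. By Markov's inequality, each of $(mH(X^m)-L)_+$ and $\log^+Z(X^m)$ exceeds $t>0$ with probability at most $e^{-t}$. Their $L^j$ norms are therefore at most $(j!)^{1/j}\le j$. ∎

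**Lemma 3.** If $0<Z(s)<\infty$ and $B\ge0$, then
$$\int(1-\sqrt{g_s})^2\,\mathrm dP\le2H(s),\qquad\int\min\{-\log g_s,B\}\,\mathrm dP\le2(3+B)H(s).$$

*Proof.* Jensen's inequality gives $\int(1-\sqrt{g_s})\,\mathrm dP\le H(s)$. Together with $\int g_s\,\mathrm dP\le1$, this proves the first claim.

For $u>0$,
$$u-1-\log u\le(1-u)^2\big(1+\log^+(1/u)\big).$$
For $u\ge1$, the left side is at most $(u-1)^2/2$. For $u<1$, the inequality rearranges to $u\log(1/u)\le1-u$. Taking $u=\sqrt g$ shows that, for $g\ge e^{-B}$,
$$\min\{-\log g,B\}\le2(1-\sqrt g)+(2+B)(1-\sqrt g)^2.$$
This extends to $g<e^{-B}$ because the right side is decreasing on $[0,1]$. Integration proves the second claim. ∎

## IV. Main Results

Let $\mathsf W(n,L)$ be the supremum of $\mathsf R_n(\theta^\star)$ over all models, all priors with regret at most $L$ at horizon $2n$, and all $\theta^\star\in\mathcal M$. The first theorem determines this quantity.

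**Theorem 1.** Let $n\ge1$.

(a) For every $L\ge0$,
$$\mathsf W(n,L)\le\min\Big\{L,\frac{2(L+3)^2}{n}\Big\}.$$

(b) For every $M\ge3$ and every prior with positive weights on $M$ indices, there are $M$ distinct densities on a finite space and an index $\theta^\star$ such that
$$\mathsf R_n(\theta^\star)\ge\frac1e\Big(1-(M-1)^{-1/n}\Big)(\log M-1).$$

(c) As $L\to\infty$ and $L/n\to0$,
$$\mathsf W(n,L)=\Big(\frac1e+o(1)\Big)\frac{L^2}{n}.$$

*Proof.* See Section IV-A. ∎

Parts (a) and (b), with the uniform prior and $M=\lfloor e^L\rfloor$, show that $\mathsf W(n,L)$ is of order $\min\{L,L^2/n\}$ for all $n\ge1$ and $L\ge\log3$. Hence a regret bound $L_n\ge\log 3$ forces the individual risk to vanish exactly when $L_n=o(\sqrt n)$. By comparison, $L_n=o(n)$ suffices for the Cesàro mean.

For the uniform prior on $M$ densities, parts (b) and (c) give worst-case risk $(1/e+o(1))(\log M)^2/n$ as $M\to\infty$ and $(\log M)/n\to0$. The progressive mixture has risk at most $(\log M)/(n+1)$. Its averaging therefore gains a factor of order $\log M$ in the worst case.

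The second theorem is a converse to the Cesàro statement of Lemma 1.

**Theorem 2.** Let $a_0,a_1,\dots$ be nonnegative numbers with $n^{-1}\sum_{k<n}a_k\to0$, and let $\eta\in(0,1)$. There are a countable model of bounded densities on $[0,1)$ and a prior $\pi$ such that the uniform density $p_{\theta^\star}$ is in the KL support of $\pi$ and
$$\sum_{n\ge0}\big|\mathsf R_n(\theta^\star)-a_n\big|\le\eta.$$
Moreover, $\pi(\{\theta^\star\})\ge(1-\eta)\exp(-\sum_ka_k)$, and the total variation distance satisfies
$$\mathbb E\,\mathrm{TV}(p_{\theta^\star},\hat p_n)-(1-e^{-a_n})\to0.$$

*Proof.* See Section IV-B. ∎

Take $a_n=\sqrt n$ when $n$ is a power of two, and $a_n=0$ otherwise. Then
$$\limsup_n\mathsf R_n(\theta^\star)=\infty,\qquad\limsup_n\mathbb E\,\mathrm{TV}(p_{\theta^\star},\hat p_n)=1.$$
The answer to Barron's question is therefore negative, even for total variation loss. Summable sequences with sparse support show, in addition, that prior mass $1/2$ on the true density implies no rate of convergence.

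The third theorem shows that the regret in Theorem 1 cannot be replaced by the worst-case cumulative risk.

**Theorem 3.** For every $n\ge1$, there are a finite model and a prior such that
$$\max_{\theta\in\mathcal M}\mathsf C_{2n}(\theta)\le4\qquad\text{and}\qquad\max_{\theta\in\mathcal M}\mathsf R_n(\theta)\ge\frac15.$$

*Proof.* See Section IV-C. ∎

### A. Proof of Theorem 1

**Part (a).** Lemma 1 gives $\mathsf R_n(\theta^\star)\le\mathsf C_{n+1}(\theta^\star)\le L$. By (4) and (5),
$$\Delta\le L+\log^+Z(X^n).\tag{6}$$
Apply Lemma 3 conditionally on $X^n$, with $B$ equal to the right side of (6). Lemma 2 and the Cauchy–Schwarz inequality then give
$$\mathsf R_n(\theta^\star)\le2\,\mathbb E\big[H(X^n)\big(3+L+\log^+Z(X^n)\big)\big]\le\frac{2L(L+3)+4(L+2)}{n}\le\frac{2(L+3)^2}{n}.$$

**Part (b).** For an integer $m\ge2$ and $\alpha\in(0,1)$, let $P$ be the law on $\{0,1\}^m$ with independent Bernoulli$(\alpha)$ coordinates. Define $m$ further densities by
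$$r_j(x)\triangleq\frac{\mathbf 1\{x^{(j)}=0\}}{1-\alpha},\qquad j=1,\dots,m.\tag{7}$$
Density $j$ is said to *survive* a dataset if coordinate $j$ is zero at all its points. These events are independent across $j$.

Take $m=M-1$ and $(1-\alpha)^n=1/m$, and assign $P$ to an index $\theta^\star$ of smallest prior weight. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one density $j$ in (7) survives $X^n$. Its likelihood ratio is $m$, so $\theta^\star$ has posterior mass at most $1/M$. The event $\{x^{(j)}=1\}$ then has probability $\alpha$ under $P$ and at most $\alpha/M$ under $\hat p_n$. The claim follows from (2).

**Part (c).** The lower bound is part (b) with the uniform prior and $M=\lfloor e^L\rfloor$. The upper bound rests on a lemma that bounds the probability that one point takes $Z$ across a given level.

Fix $\gamma\in(0,1/4)$, an integer $J\ge2$, and $\epsilon,z>0$. Set
$$\tau\triangleq\gamma^{1/\gamma},\qquad A_\theta\triangleq\{x:r_\theta(x)<\tau\},\qquad\mathcal N\triangleq\{\theta:P(A_\theta)\le\epsilon\}.$$
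A dataset $s$ is called

- *low* if $Z(s)<z$;
- *regular* if $z\tau^{-J}/\gamma\le Z(s)<\infty$ and $\rho_s(\mathcal N)\ge1-\gamma$;
- *robust* if $s$ and all datasets obtained from it by removing at most $J$ points are regular.

No dataset is both low and regular. Define
$$\kappa_J\triangleq\sup_{x\ge0}\frac{x}{\sum_{j=0}^Jx^j/j!}.$$
The ratio is at most $1/3$ for $x\ge6$, and converges uniformly to $xe^{-x}$ on $[0,6]$. Hence $\kappa_J\to1/e$ as $J\to\infty$.

**Lemma 4.** Let $u_m\triangleq\Pr(X^m\text{ is robust and }X^{m+1}\text{ is low})$. For all integers $n\ge J$ and $D\ge1$,
$$\min_{n\le m<n+D}u_m\le\frac Jn+\kappa_J\Big(1+\frac JD\Big)\Big(1+\frac Dn\Big)\frac{\epsilon}{1-2\gamma}.$$

*Proof.* Let $\bar\epsilon\triangleq\epsilon/(1-2\gamma)$. Call $y\in\mathcal X^j$ a *minimal completion* of a dataset $w$ if $(w,y)$ is low and $(w,y')$ is regular for every proper sub-tuple $y'$ of $y$. Let $c_j(w)$ be the $P^j$-measure of the set of minimal completions. In particular, $c_0(w)=\mathbf 1\{w\text{ is low}\}$.

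The first step is the Kraft-type inequality
$$\sum_{j=0}^k\frac{c_j(w)}{j!\,\bar\epsilon^{\,j}}\le1\qquad\text{for all }w\text{ and }0\le k\le J.\tag{8}$$
It is proved by induction on $k$, the case $k=0$ being clear. If $w$ is not regular, then $c_j(w)=0$ for $j\ge1$, and (8) holds. Suppose that $w$ is regular, so that $c_0(w)=0$. Let $y$ be a minimal completion of length $j\in\{1,\dots,J\}$. If no point of $y$ lies in $A_\theta$, then $r_\theta(y)\ge\tau^J$. By (3) and Markov's inequality,
$$\rho_w\{\theta:\text{no point of }y\text{ lies in }A_\theta\}\le\tau^{-J}\frac{Z(w,y)}{Z(w)}\le\gamma.$$
It follows that
$$1-2\gamma\le\sum_{i=1}^j\int_{\mathcal N}\mathbf 1\{y_i\in A_\theta\}\,\mathrm d\rho_w(\theta).$$
For each $i$, removing $y_i$ from $y$ leaves a minimal completion of $(w,y_i)$. Integrating over the minimal completions $y$ therefore gives
$$(1-2\gamma)\,c_j(w)\le j\int_{\mathcal N}\int_{A_\theta}c_{j-1}(w,x)\,\mathrm dP(x)\,\mathrm d\rho_w(\theta).$$
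Divide by $(1-2\gamma)j!\,\bar\epsilon^{\,j}$, sum over $1\le j\le k$, and apply the induction hypothesis to $(w,x)$. The left side of (8) is then at most $\epsilon^{-1}\int_{\mathcal N}P(A_\theta)\,\mathrm d\rho_w(\theta)\le1$. This proves (8).

The second step is to count removals. Call a point of $X^{m+1}$ *pivotal* if removing it leaves a robust dataset. Let $K_m$ be the number of pivotal points, and let $F_m$ be the event that $X^{m+1}$ is low. By exchangeability,
$$\mathbb E[K_m\mathbf 1_{F_m}]=(m+1)u_m.$$
On $F_m$, any $j\le J$ pivotal points form a minimal completion of the remaining points. Indeed, removing a nonempty subset of them amounts to removing fewer than $J$ points from a robust dataset. Hence, for $n\le m<n+D$ and $0\le j\le J$,
$$\mathbb E\Big[\binom{K_m}{j}\mathbf 1_{F_m}\Big]\le\frac{(n+D)^j}{j!}\,\mathbb E\,c_j(X^{m+1-j}).$$
Let $\Lambda\triangleq(n+D)\bar\epsilon$. Divide by $\Lambda^j$, sum over $m$ and $j$, and group the terms by the value of $m+1-j$. There are $D+J$ such values, and by (8) each group contributes at most one. Thus
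$$\sum_{m=n}^{n+D-1}\mathbb E\Big[\mathbf 1_{F_m}\sum_{j=0}^J\binom{K_m}{j}\Lambda^{-j}\Big]\le D+J.\tag{9}$$

For integers $K\ge0$ and $j\le J$, it holds that $\binom Kj\ge(K-J)_+^j/j!$. The definition of $\kappa_J$, applied at $x=(K-J)_+/\Lambda$, gives
$$K\le J+\kappa_J\Lambda\sum_{j=0}^J\binom Kj\Lambda^{-j}.$$
Together with (9), this yields $\sum_{m=n}^{n+D-1}(m+1)u_m\le DJ+\kappa_J\Lambda(D+J)$. Division by $Dn$ proves the lemma. ∎

Now consider any sequence of models, priors and true parameters with regret at most $L$ at horizon $2n$, where $L\to\infty$ and $L/n\to0$. Keep $\gamma$, $J$ and $D$ fixed, and set
$$N\triangleq n+D,\quad I\triangleq J+D,\quad b\triangleq\sqrt L,\quad B\triangleq(I+D+2)b,\quad\epsilon\triangleq\frac{L}{(1-3\gamma)n}.$$
Eventually $N\le2n$, so (5) and Lemma 2 apply to datasets of length at most $N$. Let $\mathcal S$ be the collection of datasets obtained from $X^N$ by removing at most $I$ points. Let $G$ be the event that

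1. $\rho_s(\mathcal N)\ge1-\gamma$ for all $s\in\mathcal S$;
2. $Z(s)\ge e^{-bI}Z(X^N)$ for all $s\in\mathcal S$;
3. $Z(X^N)\ge e^{-bD}Z(X^n)$; and
4. $Z(X^n)\le e^b$.

This event depends neither on the test point $X$ nor on the level $z$.

*Step 1: $\Pr(G)\to1$.* For the first condition, define $\varphi_\theta\triangleq\gamma$ on $A_\theta$ and $\varphi_\theta\triangleq1-\gamma+\gamma r_\theta$ elsewhere. Then
$$\varphi_\theta\ge\max\{r_\theta^\gamma,\gamma\},\qquad\int\varphi_\theta\,\mathrm dP\le1-(1-2\gamma)P(A_\theta).$$
By (5) and $\min\{1,r\}\le r^\gamma$,
$$\max_{s\in\mathcal S}\rho_s(\mathcal N^c)\le e^L\gamma^{-I}\int_{\mathcal N^c}\prod_{i=1}^N\varphi_\theta(X_i)\,\mathrm d\pi(\theta).$$
The right side has expectation at most
$$\gamma^{-I}e^{L-(1-2\gamma)n\epsilon}=\gamma^{-I}e^{-\gamma L/(1-3\gamma)}\to0.$$
By Markov's inequality, the first condition holds with probability tending to one.

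For the second condition, let $s_T$ be $X^N$ with the points indexed by $T$ removed. Choose $T$ to minimize $Z(s_T)e^{b|T|}$ over $|T|\le I$. If the condition fails, this minimizer is nonempty. Comparison with $T\setminus\{i\}$ then gives $g_{s_T}(X_i)\ge e^b$ for every $i\in T$. For a fixed $T$, these events are conditionally independent given $s_T$. By Lemma 3, each has conditional probability at most $2H(s_T)/(e^{b/2}-1)^2$. A union bound and Lemma 2 bound the failure probability by
$$\sum_{j=1}^I\left(\frac{2N(L+j)}{(N-j)(e^{b/2}-1)^2}\right)^j\to0.$$

If the third condition fails, then $g_{X^m}(X_{m+1})<e^{-b}$ for some $n\le m<N$. By Lemmas 2 and 3, this has probability at most $2DL/\big(n(1-e^{-b/2})^2\big)\to0$. The fourth condition fails with probability at most $e^{-b}$.

*Step 2: only large decreases on $G$ matter.* By Lemmas 2 and 3,
$$\mathbb E\min\{\Delta,B\}\le2(3+B)L/n=o(L^2/n).$$
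For large $L$, Lemma 3 also gives
$$\Pr(\Delta>B\mid X^N)\le8H(X^n).\tag{10}$$
By (6), (10), Hölder's inequality and Lemma 2,
$$\mathbb E\big[(\Delta-B)_+\mathbf 1_{G^c}\big]\le8\,\mathbb E\big[H(X^n)\big(L+\log^+Z(X^n)\big)\mathbf 1_{G^c}\big]\le\frac{8(L+4)^2}{n}\sqrt{\Pr(G^c)}.$$
This is also $o(L^2/n)$. Define
$$E_t\triangleq G\cap\{Z(X^n,X)<e^t\}\cap\{Z(X^n)\ge e^{t+B}\}.$$
The set of $t$ for which $E_t$ occurs has length $(\Delta-B)_+\mathbf 1_G$. By (5) and the fourth condition, it lies in $[-L,0]$. Hence
$$\mathsf R_n(\theta^\star)\le\int_{-L}^0\Pr(E_t)\,\mathrm dt+o(L^2/n).\tag{11}$$

*Step 3: each level is rarely crossed.* Fix $t\in[-L,0]$ and $n\le m<N$, and set $z\triangleq e^{t+b}$. On $E_t$, every $s\in\mathcal S$ satisfies $\rho_s(\mathcal N)\ge1-\gamma$ and
$$Z(s)\ge e^{t+B-b(I+D)}=ze^b.$$
For large $L$, it holds that $e^b\ge\tau^{-J}/\gamma$. Thus $X^m$ is almost surely robust on $E_t$.

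On the same event, $(X^m,X)$ is low unless $Z(X^m,X)>e^bZ(X^n,X)$. By (3) and Markov's inequality, this exception has conditional probability at most $e^{-b}$ given $(X^n,X)$. Since $E_t\subseteq\{\Delta>B\}$, inequality (10) gives
$$\Pr(E_t)\le u_m+e^{-b}\Pr(\Delta>B)\le u_m+8e^{-b}L/n.$$
Minimize over $m$ and apply Lemma 4, whose bound does not depend on $z$. Substitution in (11) yields
$$\limsup\frac{n\,\mathsf R_n(\theta^\star)}{L^2}\le\frac{\kappa_J(1+J/D)}{(1-2\gamma)(1-3\gamma)}.$$
Letting $D\to\infty$, then $J\to\infty$ and $\gamma\to0$, gives the constant $1/e$. ∎

### B. Proof of Theorem 2

The building block is a finite mixture that imitates the uniform law for $m$ observations and is then, with high probability, refuted by the next one.

**Lemma 5.** Let $P$ be uniform on $[0,1)$, let $m\ge0$, and let $q$ be prime. There is a prior on finitely many bounded densities whose marginal likelihood ratio $Y_n\triangleq Z(X^n)$ satisfies $\mathbb EY_n=1$ for all $n$, and
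$$Y_n\ge1-\frac1q\quad(n\le m),\qquad\mathbb E\sqrt{Y_n}\le\sqrt{2q^{m-n}}\quad(n>m).$$

*Proof.* Split $[0,1)$ into $q^{m+1}$ equal intervals, labeled by the vectors of $\mathbb F_q^{m+1}$. To each hyperplane through the origin, associate the density equal to $q$ on its intervals and zero elsewhere. Use the uniform prior on these $(q^{m+1}-1)/(q-1)\le2q^m$ densities. Then $\mathbb EY_n=1$.

If the labels of $X^n$ span a subspace of dimension $d$, then
$$Y_n=q^n\,\frac{q^{m+1-d}-1}{q^{m+1}-1}.$$
For $n\le m$, the bound $d\le n$ gives $Y_n\ge1-q^{n-m-1}\ge1-1/q$. For $n>m$, a union bound over hyperplanes gives $\Pr(Y_n>0)\le2q^{m-n}$. The last claim then follows from the Cauchy–Schwarz inequality. ∎

Set
$$S_n\triangleq\sum_{k<n}a_k,\qquad\eta_n\triangleq\frac{\eta}{10(n+1)^2},\qquad\lambda_n\triangleq\eta_ne^{-S_n/2}.$$
Since $S_n=o(n)$, it holds that $\inf_n\lambda_ne^{cn}>0$ for every $c>0$. This permits the following two choices.

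First, for each $m\ge0$, choose a prime $q_m\ge1/\eta_m$ so large that
$$\sqrt{2q_m^{m-n}}\le2^{-m-1}\lambda_n\qquad\text{for all }n>m.\tag{12}$$
Let $\pi_m$ and $Y_{m,n}$ be the corresponding prior and likelihood ratio from Lemma 5.

Second, for $j\ge1$, let $f_j$ be the density equal to $1+1/(j+1)$ on $[0,1/2)$ and to $1-1/(j+1)$ on $[1/2,1)$. Since $\int\sqrt{f_j}<1$, there is $v_j>0$ such that
$$\sqrt{2v_j}\,\Big(\int\sqrt{f_j}\Big)^n\le2^{-j}\lambda_n\qquad\text{for all }n\ge0.\tag{13}$$
The case $n=0$ shows that $v\triangleq\sum_jv_j\le\eta/10$.

Let $w_m\triangleq e^{-S_m}-e^{-S_{m+1}}$ and $w_\infty\triangleq\exp(-\sum_ka_k)$. Define the prior
$$\pi\triangleq(1-v)\Big(w_\infty\delta_{\theta^\star}+\sum_{m\ge0}w_m\pi_m\Big)+\sum_{j\ge1}v_j\delta_{f_j},$$
where $\delta$ denotes a point mass. It gives $\theta^\star$ the stated mass. It also has $\theta^\star$ in its KL support, because $\mathrm{KL}(p_{\theta^\star}\|f_j)\to0$.

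The normalized ratio $U_n\triangleq e^{S_n}Z(X^n)/(1-v)$ equals
$$e^{S_n}\Big(w_\infty+\sum_{m\ge n}w_mY_{m,n}\Big)+e^{S_n}\sum_{m<n}w_mY_{m,n}+e^{S_n}\sum_{j\ge1}\frac{v_j}{1-v}\prod_{i=1}^nf_j(X_i).$$
The first term is a convex combination of $1$ and the variables $Y_{m,n}$ with $m\ge n$. It therefore has mean one and is at least $1-\eta_n$. Subadditivity of the square root, together with (12) and (13), gives $\mathbb E\sqrt{U_n}\le1+2\eta_n$. Consequently,
$$\log U_n\ge-2\eta_n,\qquad\mathbb E\log U_n\le2\log\mathbb E\sqrt{U_n}\le4\eta_n.\tag{14}$$
By (4),
$$\mathsf R_n(\theta^\star)=a_n+\mathbb E\log U_n-\mathbb E\log U_{n+1}.$$
Hence $\sum_n|\mathsf R_n(\theta^\star)-a_n|\le6\sum_n\eta_n\le\eta$.

Finally, (14) gives $\mathbb E|\log U_n|\le8\eta_n$, so $U_{n+1}/U_n\to1$ in probability. Moreover,
$$\mathbb E\,\mathrm{TV}(p_{\theta^\star},\hat p_n)=\mathbb E\big(1-e^{-a_n}U_{n+1}/U_n\big)_+.$$
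This differs from $1-e^{-a_n}$ by at most $\mathbb E\min\{1,|U_{n+1}/U_n-1|\}$, which tends to zero. ∎

### C. Proof of Theorem 3

Let the sample space consist of $\Omega\triangleq\mathbb F_2^n$ and two extra points, $\ast$ and $\circ$. Write $\mu_V$ for the uniform law on $V\subseteq\Omega$. Fix $t\ge2$ and let $\sigma\triangleq1/(nt)$. The model consists of $\mu_\Omega$ and the laws
$$P\triangleq(1-\sigma)\mu_\Omega+\sigma\delta_\ast,\qquad P_V\triangleq\frac1n\big((1-\sigma)\mu_V+\sigma\delta_\ast\big)+\Big(1-\frac1n\Big)\delta_\circ,$$
where $V$ ranges over the $2^n-1$ hyperplanes through the origin. The prior gives mass $e^{-t}$ to $P$ and mass $(1-e^{-t})/2\ge1/3$ to $\mu_\Omega$. The remaining mass, also at least $1/3$, is shared equally by the laws $P_V$.

*Cumulative risks.* Under $\mu_\Omega$, the cumulative risk is at most $\log3$.

Under $P$, the log-likelihood ratio against the Bayes mixture is at most $\log3$ if $\ast$ is not observed, and at most $t$ otherwise. Thus $\mathsf C_{2n}\le\log3+2n\sigma t<4$.

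Under $P_V$, it holds that $\mathsf C_{2n}\le\log3+\mathrm{KL}(P_V^{2n}\|\bar P)$, where $\bar P$ is the average of the product laws $P_V^{2n}$. By symmetry, this divergence equals its average over $V$. That average cannot decrease when $\bar P$ is replaced by any other law. Choose the replacement $\nu^{2n}$, where $\nu\triangleq P/n+(1-1/n)\delta_\circ$. Since $\mathrm{KL}(P_V\|\nu)\le(\log2)/n$, it follows that $\mathsf C_{2n}\le\log3+2\log2<4$.

*Individual risk.* Let the data have law $P$. Consider the event that $X^n$ contains $\ast$ exactly once and its other $n-1$ points are linearly independent. Its probability is
$$n\sigma(1-\sigma)^{n-1}\prod_{k=2}^n(1-2^{-k})\ge\frac{(1-\sigma)^{n-1}}{2t}.$$
On this event, the posterior is supported on $P$ and $P_V$, where $V$ is the span of those points. The law $P_V$ has prior mass at least $2^{-n}/3$ and likelihood ratio at least $n^{-n}$. Hence $P$ has posterior mass at most $3(2n)^ne^{-t}$. For large $t$, applying (2) to $\Omega\setminus V$ gives
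$$\mathsf R_n\ge\frac{(1-\sigma)^n}{4t}\Big(t-\log\big(3(2n)^n\big)-1\Big).$$
The right side tends to $1/4$ as $t\to\infty$, which proves the theorem. ∎

### D. Reweighting and Averaging

The extra logarithm in Theorem 1 persists under changes of temperature and under averaging over short windows. Consider the uniform prior on $M$ indices, where different indices may carry the same density. For $\beta\in[0,\infty)^n$, define the reweighted Gibbs posterior by
$$\rho^\beta(\theta)\propto\prod_{i=1}^np_\theta(X_i)^{\beta_i},\qquad0^0\triangleq1.$$
An estimator is said to have *window $k$* if it is a convex combination of densities $\sum_\theta\rho^\beta(\theta)p_\theta$ with $\beta_1,\dots,\beta_{n-k}>0$. The weights and the combination may depend on the data and on the model. Every tempered predictive density has window $0$.

**Theorem 4.** There is a universal constant $c>0$ with the following property. For all $M\ge9$, $n\ge1$ and integers $0\le k\le n/2$, there are a model with $M$ indices and a $\theta^\star$ for which every estimator with window $k$ has expected KL risk at least
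$$c\,\min\Big\{\frac{(\log M)^2}{n},\frac{\log M}{k+1}\Big\}.$$

*Proof.* Use the densities in (7) with
$$m\triangleq\big\lfloor\min\{\sqrt M,e^{n/k}\}\big\rfloor\ge3,\qquad(1-\alpha)^{n-k}=1/m,$$
where $e^{n/0}\triangleq\infty$. Assign one index to $P$, and at least $\lfloor(M-1)/m\rfloor$ of the remaining indices to each of the $m$ densities.

Consider the event that exactly one density $j$ in (7) survives $X^{n-k}$, and that it also survives $X^n$. Its probability is at least $e^{-1}m^{-k/(n-k)}\ge e^{-3}$. On this event, every admissible $\rho^\beta$ gives zero mass to the other densities in (7). Each copy of density $j$ receives at least as much mass as $\theta^\star$, so
$$\rho^\beta(\theta^\star)\le m/M\le M^{-1/2}.$$
By (2), the risk is at least $e^{-3}\alpha\,(\tfrac12\log M-1)$. The claim follows from
$$\alpha\ge\tfrac12\min\{1,(\log m)/n\},\qquad\log m\ge\tfrac12\min\{\tfrac12\log M,\;n/k\}.\qquad∎$$

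This bound is tight up to a constant. The first term is attained by $\hat p_n$, by Theorem 1(a). The second is attained by the average of $\hat p_{n-k},\dots,\hat p_n$, by convexity and Lemma 1.

## V. Conclusions and Final Remarks

The individual risk of Bayes predictive densities has been characterized under three cumulative hypotheses. A regret bound $L$ gives worst-case risk $(1/e+o(1))L^2/n$ when $1\ll L\ll n$, and finite model averaging attains this value. KL support allows essentially every risk sequence that vanishes in Cesàro mean, so Bayes rules need not be consistent in information. A constant bound on the cumulative risk up to time $2n$, even if uniform over the model, does not make the risk at time $n$ small.

These are worst-case statements over models. For a regular $d$-parameter family with regret of order $d\log n$, Theorem 1 gives only $O(d^2\log^2n/n)$. It also shows that the rate $d/n$ cannot be deduced for the Bayes rule from the value of the regret alone, so any such proof must use further structure. Identifying the weakest sufficient structure remains open, as does the corresponding question for misspecified models.
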